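# Lagrangian Imitation Learning at the Optimal Rate $T^{-3}+(TK)^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Generative Adversarial Imitation Learning (LGAIL) imitates an expert under a prescribed cost limit. Its known guarantee after $T$ policy updates, each preceded by $K$ stochastic discriminator steps, is an average error of $O(T^{-1/2}+K^{-1/2})$. For the same objective, we give an algorithm that uses $T$ rounds of $K$ noisy samples and returns one stationary policy with error $\widetilde O(T^{-3}+(TK)^{-1/2})$. Accuracy $\epsilon$ therefore takes $\widetilde O(\epsilon^{-1/3})$ policy updates instead of $O(\epsilon^{-2})$ and, in the same run, $\widetilde O(\epsilon^{-2})$ samples instead of $\widetilde O(\epsilon^{-4})$. The first term is faster than Nesterov's $T^{-2}$, and depends on neither the number of states nor the dimension of the discriminator, which may be nonlinear. We prove lower bounds matching both terms up to logarithms, the first for deterministic learners. Under Slater's condition, a mixture of two policies meets the cost limit exactly at the same complexity.

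## 1 Introduction

In safe imitation learning, an agent must resemble an expert while respecting a cost limit that the expert may violate. The paper *Prescribed Safety Performance Imitation Learning from a Single Expert Dataset* (Anonymous), henceforth the LGAIL paper, poses this task as a game between a policy and a pair consisting of a discriminator and a Lagrange multiplier. Its Theorem 1 assumes that the game is strongly concave in that pair. It reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ policy updates and total complexity $\widetilde O(\epsilon^{-4})$.

Two resources are involved. One is the number of samples. The other is the number of times a new policy must be evaluated before learning can continue. No-regret methods are economical in the first resource, and accelerated methods in the second. The usual benchmark for combining them is the rate $T^{-2}+(TK)^{-1/2}$ of accelerated minibatch optimization (Lan, 2012). We show that the imitation game can be solved faster than this benchmark. Our contributions are as follows.

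- We propose Quasi-Newton LGAIL (QN-LGAIL). It finds an $\epsilon$-optimal stationary policy with $\widetilde O(\epsilon^{-1/3})$ queries and $\widetilde O(\epsilon^{-2})$ samples in total (Theorem 1).
- We show that both exponents are optimal, so there is no trade-off between the two resources (Theorem 2).
- We replace the approximate safety argument in Remark 1 of the LGAIL paper with a proof of zero constraint violation (Corollary 1).

## 2 Related Work

**Adversarial Imitation Learning.** Guan et al. (2021) analyze GAIL (Ho & Ermon, 2016) with a strongly concave discriminator objective. Without policy regularization, their TRPO variant needs $O(\epsilon^{-2})$ updates and total complexity $\widetilde O(\epsilon^{-3})$. No-regret methods achieve order $\epsilon^{-2}$ for both quantities and return a mixture of policies (Shani et al., 2022; Zahavy et al., 2021). Zhou et al. (2026) obtain $\widetilde O(1/\epsilon)$ samples for a different objective, which contains a fixed KL penalty on the policy. Theorem 2 excludes that rate for the objective considered here.

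**Constrained and Convex MDPs.** Frank–Wolfe minimizes a smooth convex function of the occupancy measure with $\widetilde O(1/\epsilon)$ planning calls (Hazan et al., 2019). Li et al. (2021) smooth the dual of a constrained MDP by entropy and apply Nesterov's method with exact evaluations. For a strongly concave dual, that technique gives $\widetilde O(\epsilon^{-1/2})$ evaluations. This is the best dimension-free count we know how to obtain from the MDP literature. Cutting planes converge linearly, at a cost that grows with the dual dimension (Gladin et al., 2023). Lu et al. (2026) give recent single-policy guarantees for constrained MDPs.

**Rates Beyond Nesterov's.** The closest work in technique is Karmarkar et al. (2026), who solve bilinear matrix games with $\widetilde O(\epsilon^{-2/3})$ exact matrix–vector products. Lower bounds for such games are due to Kornowski & Shamir (2024) and, for randomized algorithms, Wu & Fang (2026). Ouyang (2026) obtains $O(T^{-3})$ for convex quadratics on the $\ell_1$ ball. The exponent 3 thus has a precedent for noiseless problems without dynamics.

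We take three ideas from Karmarkar et al.: regularize toward past iterates at all time scales, keep a curvature model until it is refuted, and bisect to remain where curvature is stable. Our outer loop is an accelerated proximal method (Monteiro & Svaiter, 2013; Carmon et al., 2020) with learned curvature (Jiang & Mokhtari, 2023). Our model update combines the potential of Byrd & Nocedal (1989) with dyadic features in time, as used for dynamic regret by Zhang et al. (2023). Our policy update is soft policy iteration (Cen et al., 2022), recentered in the manner of variance-reduced value iteration (Sidford et al., 2018). What we add is control of curvature under stochastic dynamics and nonlinear rewards, and an error analysis that preserves the cubic rate on the smallest possible sample budget.

## 3 Preliminaries

**Constrained Markov Decision Process.** We have finite state and action sets $\mathcal S,\mathcal A$, an unknown kernel $\mathcal T$, an initial law $\zeta$, a discount $\gamma$, a cost $c\in[0,1]$, and a limit $d_0$. The available actions may depend on the state. Put $H=1/(1-\gamma)$ and assume $0\le d_0\le H$. The occupancy measure $\nu_\pi(s,a)=\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$ has mass $H$. Write $V(\pi,r)=\langle\nu_\pi,r\rangle$ and $J_C(\pi)=V(\pi,c)$. The value, action-value and advantage functions of a scalar or vector reward $r$ are $V_r^\pi,Q_r^\pi,A_r^\pi$. Unmarked norms are Euclidean, and $\|v\|_B^2=v^\top Bv$.

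**Lagrangian GAIL.** Let $r_\alpha$ be a discriminator with $\alpha\in\Lambda\subset\mathbb R^q$, and let $w=(\alpha,\lambda)$ range over a set $W$, such as $\Lambda\times[0,\lambda_{\max}]$. For an expert $\pi_E$ and a regularizer $\psi$, the LGAIL objective is

$$F(\pi,w)=V(\pi_E,r_\alpha)-V(\pi,r_\alpha)+\lambda(J_C(\pi)-d_0)-\psi(w),\qquad g(\pi)=\max_{w\in W}F(\pi,w).$$

Let $g^*=\min_\pi g(\pi)$. The policy enters $F$ only through $-\langle\nu_\pi,u_w\rangle$, where $u_w=r_\alpha-\lambda c$.

## 4 Imitation Learning at the Optimal Rate

Subsection 4.1 states the model, Subsection 4.2 the algorithm, and Subsection 4.3 the guarantees.

### 4.1 Problem Formulation

**Assumption 1.** *$W$ is compact and convex. There are constants $C\ge1\ge\mu>0$ such that, for all $\pi,s,a$:*

1. *$|F(\pi,w)|$, $|u_w(s,a)|$ and $\|\nabla_wu_w(s,a)\|$ are at most $C$;*
2. *$\nabla_wu_w(s,a)$ and $\nabla_wF(\pi,w)$ are $C$-Lipschitz in $w$;*
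3. *$F(\pi,\cdot)$ is $\mu$-strongly concave.*

This follows from the setting and Assumptions 3–6 of the LGAIL paper, where convexity of the domain is implicit in strong concavity.

**Assumption 2.** *The learner can make two kinds of query, and chooses how many independent samples to draw for each.*

- *A gradient query $(\pi,w)$. Each sample is an unbiased estimate of $\nabla_wF(\pi,w)$ with mean squared error at most $C^2$.*
- *A critic query $(\pi,r)$. Each sample is a table of unbiased estimates of $Q_r^\pi(s,a)$, with variances at most $H^2\|r\|_\infty^2$. Here $r$ is a linear combination of discriminators and $c$, plus a state bonus that vanishes wherever only one action is available.*

These are the two estimators that LGAIL uses, except that our critic also evaluates reward differences and an entropy-type bonus. A rollout meets the critic requirement for every $r$: stop it with probability $1-\gamma$ at each step and report $H$ times the last reward.

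**The task.** Find $\hat\pi$ with $g(\hat\pi)-g^*\le\epsilon$ using few queries and few samples. A *round* is a query with $K$ samples.

An answer has *precision* $\delta\le1$ if its error is at most $\delta C$ for a gradient, or at most $\delta H\|r\|_\infty$ in every entry for the critic. Median-of-means (Minsker, 2015, for vectors) achieves this with probability $1-p'$ from $O(\delta^{-2}\log(2|\mathcal S||\mathcal A|/p'))$ samples. We call $\delta^{-2}$ the *cost* of the query. The notation $\widetilde O$ hides polynomial factors in $H$, $C$, $\log|\mathcal A|$ and $\log(1/\epsilon)$ only.

### 4.2 Quasi-Newton Lagrangian Imitation Learning

**Parameters.** Fix $0<\epsilon\le\mu$ and a sufficiently large absolute constant $c_0$. Put $\Gamma=48H^5C^2$ and $R=2H(1+\log|\mathcal A|)$. Let $N$ be the least power of two such that

$$\mu\epsilon N^3\ge c_0\Gamma^2R^2m^5,\qquad\text{where }\ell=1+\log_2N,\quad m=\lceil H\ell\rceil. \tag{1}$$

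Thus $N=\widetilde O((\mu\epsilon)^{-1/3})$. Set $\beta=48\ell/N$, $\sigma=\mu/\beta^2$ and $L=256$. The algorithm runs in epochs of $N$ stages. An epoch with scale $\Delta$ uses

$$\tau=\frac{\max\{\Delta,\epsilon\}}{32R},\qquad \rho=\frac{\tau}{48HCm},\qquad \eta=\frac{\sqrt{\mu\Delta}}{192\ell},$$

$$\xi=\min\Big\{\frac{\eta}{8H^3C},\frac1{16Hm}\Big\},\qquad \kappa=1+\frac{\Gamma}{\sigma\tau},\qquad \delta_0=\frac{\eta}{2L^2\sigma\sqrt\kappa}.$$

**Policy update.** The routine $\mathrm{Shift}(\pi,r,\xi')$ starts from $\pi_0=\pi$ and $r_0=r$. While $\|r_i\|_\infty>\xi'/2$, it queries the critic at $(\pi_i,r_i)$ with precision $\min\{1,\xi'/\|r\|_\infty\}/(36H^4)$. It subtracts the $\pi_i$-mean of the answer at each state to get $\hat A_i$, and takes the KL-based TRPO step

$$r_{i+1}(s)=\log\sum_a\pi_i(a|s)e^{\hat A_i(s,a)},\qquad \pi_{i+1}(a|s)=\pi_i(a|s)e^{\hat A_i(s,a)-r_{i+1}(s)}.$$

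It returns the last policy. The bonus $r_{i+1}$ vanishes at states with one action, so the queries are admissible. We abbreviate

$$\mathrm{Move}(\pi,x\to x',\xi')=\mathrm{Shift}\big(\pi,(u_{x'}-u_x)/\tau,\xi'\big).$$

**Curvature model.** A positive definite matrix $\mathbf B$ acts on a direct sum of copies of $\mathbb R^{q+1}$, one for each dyadic interval of $\{1,\dots,N\}$. Let $U_k$ be the isometry that places $v/\sqrt\ell$ in each of the $\ell$ copies whose interval contains $k$. Stage $k$ uses $B_k=U_k^\top\mathbf BU_k$, and the matrix $P$ obtained by clipping the eigenvalues of $B_k$ to $[1,\kappa]$.

**Discriminator update.** At stage $k$, $\mathrm{Probe}(y)$ works on $X=\{x\in W:\|x-y\|\le\rho\}$. From the preceding iterate $x_{k-1}$ and its stored policy $\hat\pi_{k-1}$, it computes $\pi^y=\mathrm{Move}(\hat\pi_{k-1},x_{k-1}\to y,\xi/\ell)$.

At a point $x^i\in X$, it computes the policy $\mathrm{Move}(\pi^y,y\to x^i,\sigma\delta_0/(8H^3C))$. It queries the gradient $\widehat\nabla F$ at that policy and $x^i$ with precision $\sigma\delta_0/(2C)$, and sets $h^i=x^i-y-\widehat\nabla F/\sigma$.

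Starting at $x^0=y$, for $i=0,\dots,n_0:=\lceil L^2\log(1+\kappa\rho^2/\delta_0^2)\rceil$, it computes

$$x^{i+1}=\arg\min_{x\in X}\ \langle h^i,x\rangle+\tfrac L2\|x-x^i\|_P^2,$$

$$v^i=x^{i+1}-x^i,\qquad d^i=h^{i+1}-h^i,\qquad S^i=\langle d^i,v^i\rangle+8\delta_0^2.$$

If $\|v^i\|_P^2>LS^i$, it stops and returns the *witness* $(\varphi,t)=(v^i,1)$. Otherwise, if $\|d^i\|_{P^{-1}}^2>LS^i$, it stops and returns the witness $(B_k^{-1}d^i,-\tfrac12)$. If neither ever occurs, it returns the point $x^{n_0+1}$. The probe is *interior* if it returns a point at distance less than $\rho$ from $y$.

Finally, put $\omega_j=1/(j(j+1))$ for $j\ge1$. For a sequence $(x_k)$, write $\bar x_k=\sum_{j\ge1}\omega_jx_{k-j}$, with $x_i=x_0$ for $i<0$. This is a convex combination.

---

**Algorithm 1: QN-LGAIL**

Choose any $x_0\in W$, and $\Delta_0\in[4C,8C)$ with $\Delta_0/\epsilon$ a power of two.

**For** $\Delta=\Delta_0,\Delta_0/2,\dots,\epsilon/N$:

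1. Set $z_0=x_0$ and $\mathbf B=I$. If $\Delta\ge\epsilon$, let $\hat\pi_0=\mathrm{Shift}(\text{uniform},u_{x_0}/\tau,1)$. Otherwise, obtain $\hat\pi_0$ by moving the previous $\hat\pi_0$ from the previous $x_0$ to the current one, with accuracy $\xi$.
2. **For** $k=1,\dots,N$, with $y(b)=(1-b)\bar x_k+b\bar z_k$:
   - (a) Probe $y(\beta)$. If the probe is interior, set $\beta_k=\beta$ and call the stage *full*.
   - (b) Otherwise probe $y(0)$. If this probe is not interior, set $\beta_k=0$ and call it *decisive*.
   - (c) Otherwise bisect $[0,\beta]$, keeping an interior probe at $b_-$ and a non-interior probe at $b_+$, until $\|y(b_+)-y(b_-)\|\le\rho/8$. Set $\beta_k=b_-$ and call the probe at $b_+$ *decisive*.
   - (d) Put $y_k=y(\beta_k)$. Let $x_k$ be the point returned there, or $x_k=y_k$ if a witness was returned there. Set $z_k=\Pi_W\big(\bar z_k+\frac{\beta_k\sigma}{\mu}(x_k-y_k)\big)$.
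   - (e) If a decisive probe returned a witness $(\varphi,t)$, add $t\,(U_k\varphi)(U_k\varphi)^\top/\|\varphi\|_{B_k}^2$ to $\mathbf B^{-1}$.
   - (f) If $k<N$, store $\hat\pi_k=\mathrm{Move}(\hat\pi_{k^-},x_{k^-}\to x_k,\xi/\ell)$. Here $k^-$ is $k$ with its lowest nonzero binary digit set to zero.
3. Use $\sum_k\beta_k\bar x_k/\sum_k\beta_k$ as the $x_0$ of the next epoch.

In the last epoch, take the full stage $k$ with the smallest $\|x_k-y_k\|$. **Return** $\hat\pi=\mathrm{Move}(\hat\pi_0,x_0\to x_k,\xi)$.

---

### 4.3 Theoretical Analyses

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\mu$ and $0<p<1$. With probability at least $1-p$, QN-LGAIL returns a stationary policy with $g(\hat\pi)-g^*\le\epsilon$, using*

$$\widetilde O\big((\mu\epsilon)^{-1/3}\big)\ \text{queries}\qquad\text{and}\qquad\widetilde O\big((\mu\epsilon)^{-2}\log(2|\mathcal S|/p)\big)\ \text{samples}.$$

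*Consequently, with $T$ rounds of $K$ samples it achieves*

$$g(\hat\pi)-g^*\le\widetilde O\left(\frac1{\mu T^3}+\frac1\mu\sqrt{\frac{\log(2|\mathcal S|/p)}{TK}}\right)$$

*whenever the right side is at most $\mu$.*

Each policy update uses one query. Since $|g|\le C$, taking $p=\epsilon$ and stopping at the stated budgets also gives an expected error of $O(C\epsilon)$.

Appendix A contains the proof, whose outline is as follows. The algorithm minimizes an entropy-smoothed dual function. Momentum is taken from the averages $\bar x_k,\bar z_k$, so one potential bounds the movement of the policy on every time scale. That bound is used twice. It limits how often the curvature model can be wrong, which gives the query count. It also limits the total squared distance covered by $\mathrm{Move}$. The critic's variance is proportional to that squared distance, which gives the sample count.

**Theorem 2 (Optimality).** *The following hold for instances with $\gamma=1/2$, $\mu=1$ and an absolute constant $C$.*

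1. *For every deterministic learner making $T$ queries, there is an instance with $O(T)$ actions on which, even with exact answers,*
$$g(\hat\pi)-g^*\ge\frac1{128(T+1)^3\log(8T+8)}.$$
2. *For $\epsilon\le1/9$, there are two instances with three states such that any learner that is $\epsilon$-optimal on each with probability $2/3$ needs $\Omega(\epsilon^{-2})$ samples.*

QN-LGAIL is deterministic given its answers, so Part 1 applies to it. The instances in Part 1 have growing $q$ and $|\mathcal S|$. Its conclusion therefore concerns query bounds that, like ours, are independent of both.

Regularizing $\lambda$ turns the constraint into a soft penalty, so a minimizer of $g$ need not be safe. For exact safety we return to the constrained problem, Eq. (3) of the LGAIL paper:

$$\min_\pi\ g_0(\pi):=\max_{\alpha\in\Lambda}\{V(\pi_E,r_\alpha)-V(\pi,r_\alpha)-\psi(\alpha)\}\quad\text{s.t.}\quad J_C(\pi)\le d_0. \tag{2}$$

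A mixture draws one policy at the start of an episode and is evaluated through its average occupancy measure.

**Corollary 1 (Safety).** *Let $\psi=\psi(\alpha)$, let Assumptions 1 and 2 hold for $W=\Lambda\times\{0\}$, and let $\epsilon\le\mu$. Suppose some policy has $J_C\le d_0-\chi$ for a known $\chi\in(0,1]$. With probability $1-p$, one can find a mixture of two stationary policies that satisfies $J_C\le d_0$ and is $\epsilon$-optimal for (2). The query and sample counts are those of Theorem 1, up to a factor polynomial in $1/\chi$.*

## 5 Conclusion

The LGAIL objective can be minimized at the rate $\widetilde O(T^{-3}+(TK)^{-1/2})$, and neither exponent can be improved in the sense of Theorem 2. Several limitations remain. The polynomial dependence on $H$ is not optimized and is larger than that stated for LGAIL. The sample count has a factor $\log|\mathcal S|$. We do not count the work of storing $\mathbf B$ or solving the convex quadratic subproblems, and we report no experiments. Our query lower bound does not cover randomized learners.

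## A Proof of Theorem 1

Until the last paragraph of this appendix, we assume that every answer has its requested precision. The errors are otherwise arbitrary.

### A.1 Basic Concepts

For a reward table $\theta$, let $V_\theta$ be the unique solution of $V(s)=\log\sum_a\exp\big((\theta+\gamma\mathcal TV)(s,a)\big)$. Define the soft-optimal policy by

$$\log\pi[\theta]=\theta+\gamma\mathcal TV_\theta-V_\theta.$$

The Bellman map is a monotone $\gamma$-contraction, so $\|V_\theta-V_{\theta'}\|_\infty\le H\|\theta-\theta'\|_\infty$. Adding a *shaping term* $\gamma\mathcal Tb-b$ to $\theta$ subtracts $b$ from $V_\theta$ and leaves $\pi[\theta]$ unchanged. For a positive policy, $V_{\log\pi}=0$ and $\pi[\log\pi]=\pi$.

Let $\mathcal H(\pi)=-\langle\nu_\pi,\log\pi\rangle$ and $D(\pi\|\pi')=\langle\nu_\pi,\log(\pi/\pi')\rangle$. Since $\langle\nu_\pi,\gamma\mathcal Tb-b\rangle=-\langle\zeta,b\rangle$,

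$$\langle\nu_\pi,\theta\rangle+\mathcal H(\pi)=\langle\zeta,V_\theta\rangle-D(\pi\|\pi[\theta]). \tag{3}$$

Differentiating the Bellman equation, and then using the policy gradient theorem, gives at $\pi=\pi[\theta+tr]$

$$\frac d{dt}\log\pi=A_r^\pi,\qquad \frac d{dt}\langle\nu_\pi,r'\rangle=\langle\nu_\pi,A_r^\pi A_{r'}^\pi\rangle. \tag{4}$$

Advantages are bounded by $2H\|r\|_\infty$. Therefore

$$\|\log\pi[\theta]-\log\pi[\theta']\|_\infty\le2H\|\theta-\theta'\|_\infty,\qquad \|\nabla_wF(\pi[\theta],w)-\nabla_wF(\pi[\theta'],w)\|\le4H^3C\|\theta-\theta'\|_\infty. \tag{5}$$

For a table $\Xi$, which will record accumulated critic errors, define

$$\pi_x=\pi[u_x/\tau+\Xi],\qquad f(x)=\max_\pi\{-F(\pi,x)+\tau\mathcal H(\pi)+\tau\langle\nu_\pi,\Xi\rangle\}. \tag{6}$$

By (3), $\pi_x$ attains the maximum, and the maximizing occupancy measure is unique. Danskin's theorem gives $\nabla f(x)=-\nabla_wF(\pi_x,x)$. Apply (3) at $x'$ to the policy $\pi_x$ and use strong concavity. This yields

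$$D_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\tau D(\pi_x\|\pi_{x'})+\tfrac\mu2\|x-x'\|^2. \tag{7}$$

We also record consequences of (1). We have $\sigma\epsilon N=\mu\epsilon N^3/(48\ell)^2$. Since $\mu\ge\epsilon^2$, we also have $\sigma^3\ge(\mu\epsilon N^3)^2/(48\ell)^6$. Moreover $\Delta,\epsilon\le32R\tau$, $\tau\le C$ and $\gamma^m\le1/N$. For large $c_0$, substitution gives

$$\sigma\epsilon N\ge\frac{c_0\Gamma^2R^2m^3}{48^2},\qquad \sigma\ge\Gamma,\qquad \beta\le\tfrac12,\qquad \kappa\le N+1, \tag{8}$$

$$\sigma\rho^2N\ge192\ell\Delta,\qquad \frac{\eta^2}\sigma=\frac{\Delta}{16N^2},\qquad \frac\eta\sigma\le\frac\rho8,\qquad \frac{\Gamma(\gamma^m+9\rho^2)}{\sigma\tau}\le2. \tag{9}$$

### A.2 Continuity Properties of the Curvature

Let $J(\pi,w)$ be the matrix whose row $(s,a)$ is $\sqrt{\nu_\pi(s,a)}\,A^\pi_{\nabla u_w}(s,a)^\top$. Assumption 1 gives

$$\|J(\pi,w)\|_F^2\le4H^3C^2,\qquad \|J(\pi,w)-J(\pi,w')\|_F^2\le4H^3C^2\|w-w'\|^2. \tag{10}$$

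**Lemma 1.** *Let $\pi,\pi'$ be positive policies, $J=J(\pi,w)$ and $J'=J(\pi',w')$.*

*(a) $\|J-J'\|_F^2\le\Gamma\big(mD(\pi\|\pi')+\|w-w'\|^2+\gamma^m\big)$.*

*(b) If $\|\log\pi-\log\pi'\|_\infty\le1/(4m)$, then $J^\top J\preceq12J'^\top J'+\Gamma(\gamma^m+\|w-w'\|^2)I$.*

*Proof.* Let $r$ be a scalar or vector reward, with $\|r\|_\infty=\max_{s,a}\|r(s,a)\|$. Write $A=A_r^\pi$, $A'=A_r^{\pi'}$, $b=V_r^\pi-V_r^{\pi'}$, and

$$\phi(s)=\sum_a(\pi-\pi')(a|s)Q_r^{\pi'}(s,a)=\sum_a(\pi-\pi')(a|s)A'(s,a).$$

Then $A-A'=\gamma\mathcal Tb-b$. The performance difference identity says $b(s)=\mathbf E_\pi[\sum_t\gamma^t\phi(s_t)\mid s_0=s]$. The measure $\gamma\nu_\pi\mathcal T$ is dominated by the state marginal of $\nu_\pi$. Jensen's inequality thus gives

$$\langle\nu_\pi,\|A-A'\|^2\rangle\le4\langle\nu_\pi,\|b\|^2\rangle\le4H\sum_t(t+1)\gamma^t\,\mathbf E_\pi\|\phi(s_t)\|^2.$$

Using $t+1\le m+(t+1-m)_+$ and $\|\phi\|\le2H\|r\|_\infty$, we get

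$$\langle\nu_\pi,\|A-A'\|^2\rangle\le4Hm\langle\nu_\pi,\|\phi\|^2\rangle+16H^5\|r\|_\infty^2\gamma^m. \tag{11}$$

(a) Take $r=\nabla u_w$. By Pinsker's inequality, $\langle\nu_\pi,\|\phi\|^2\rangle\le2H^2C^2D(\pi\|\pi')$.

Now stop a trajectory with probability $1-\gamma$ after each step. Its last state–action pair has law $\nu_\pi/H$. The KL divergence between the stopped trajectory laws of $\pi$ and $\pi'$ is $D(\pi\|\pi')$. Data processing and the bound of Hellinger distance by KL give $\sum(\sqrt{\nu_\pi}-\sqrt{\nu_{\pi'}})^2\le HD(\pi\|\pi')$.

Decompose

$$J-J'=\sqrt{\nu_\pi}(A-A')+(\sqrt{\nu_\pi}-\sqrt{\nu_{\pi'}})A'+\big(J(\pi',w)-J'\big).$$

With $D=D(\pi\|\pi')$, the three squared norms are at most $8H^3C^2mD+16H^5C^2\gamma^m$, $4H^3C^2D$, and $4H^3C^2\|w-w'\|^2$. Three times their sum is at most the claimed bound.

(b) Take $r=\langle\nabla u_w,v\rangle$ for a unit vector $v$. The hypothesis implies $|\pi-\pi'|\le\pi/(2m)$, so $\langle\nu_\pi,\phi^2\rangle\le\langle\nu_\pi,A'^2\rangle/(4m^2)$. Since $m\ge H$, (11) gives

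$$\langle\nu_\pi,A^2\rangle\le4\langle\nu_\pi,A'^2\rangle+32H^5C^2\gamma^m.$$

Over the first $m$ steps, the likelihood ratio of the two policies is at most $e^{1/4}$. Hence $\langle\nu_\pi,A'^2\rangle\le e^{1/4}\langle\nu_{\pi'},A'^2\rangle+4H^3C^2\gamma^m$. It follows that $\|Jv\|^2\le6\|J(\pi',w)v\|^2+\Gamma\gamma^m$. Replacing $w$ by $w'$ through (10) finishes the proof. □

**Lemma 2.** *Let $Z_1,\dots,Z_N$ lie in a Euclidean space. There are vectors $Y_{\mathcal I}$, indexed by dyadic intervals, such that $Z_k=\sum_{\mathcal I\ni k}Y_{\mathcal I}$, the root vector is the mean of the $Z_k$, and*

$$\sum_{\mathcal I\ne\mathrm{root}}\|Y_{\mathcal I}\|^2\le2\sum_{j<k}\omega_{k-j}\|Z_k-Z_j\|^2.$$

*Proof.* For a non-root interval, let $Y_{\mathcal I}$ be the mean on $\mathcal I$ minus the mean on its parent. This is half the difference between the means on $\mathcal I$ and its sibling $\mathcal I'$. Therefore

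$$\|Y_{\mathcal I}\|^2\le\frac1{4|\mathcal I|^2}\sum_{j\in\mathcal I,\,k\in\mathcal I'}\|Z_j-Z_k\|^2.$$

For these pairs, $\omega_{|k-j|}\ge1/(4|\mathcal I|^2)$. Each unordered pair occurs for exactly two intervals. □

### A.3 Convergence of the Policy Update

**Lemma 3.** *$\mathrm{Shift}(\pi[\theta],r,\xi')$ returns $\pi[\theta+r+\Xi']$ for some $\|\Xi'\|_\infty\le\xi'$. It makes $O(H\log(2+H\|r\|_\infty/\xi'))$ queries, each of cost $O(H^8(1+\|r\|_\infty^2/\xi'^2))$.*

*Proof.* Let $\delta$ be the precision used. The error $e_i=\hat A_i-A_{r_i}^{\pi_i}$ satisfies $\|e_i\|_\infty\le2\delta H\|r_i\|_\infty$. With $\theta_i=\log\pi_i+r_i$, the update reads

$$\theta_{i+1}=\log\pi_i+\hat A_i=\theta_i+\big(\gamma\mathcal TV_{r_i}^{\pi_i}-V_{r_i}^{\pi_i}\big)+e_i. \tag{12}$$

For $i\ge1$, $r_i$ depends only on the state and is nonnegative by Jensen's inequality. The Bellman equation then gives $0\le r_i\le V_{\theta_i}\le r_i+\gamma\|V_{\theta_i}\|_\infty$. Also $V_{r_i}^{\pi_i}\ge r_i$. By (12),

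$$0\le V_{\theta_{i+1}}\le V_{\theta_i}-V_{r_i}^{\pi_i}+H\|e_i\|_\infty\le(\gamma+2\delta H^2)\|V_{\theta_i}\|_\infty\le\Big(1-\frac1{2H}\Big)\|V_{\theta_i}\|_\infty.$$

Initially $\|V_{\theta_1}\|_\infty\le H\|\hat A_0\|_\infty\le4H^2\|r\|_\infty$. This proves the query count. It also gives $\sum_i\|r_i\|_\infty\le9H^3\|r\|_\infty$, so $\sum_i\|e_i\|_\infty\le18H^4\delta\|r\|_\infty\le\xi'/2$.

At termination, (12) shows that $\log\pi_i$ equals $\theta+r+\sum_{j<i}e_j-r_i$ up to shaping, and $\|r_i\|_\infty\le\xi'/2$. □

In particular, each call $\mathrm{Move}(\cdot,x\to x',\xi')$ in Algorithm 1 makes $\widetilde O(1)$ queries, of total cost

$$\widetilde O\big(1+\|x-x'\|^2/(\tau\xi')^2\big). \tag{13}$$

### A.4 Convergence of the Discriminator Update

Fix an epoch. By Lemma 3, its initial policy has the form $\hat\pi_0=\pi[u_{x_0}/\tau+\Xi]$. Use this $\Xi$ in (6), and let $x^*$ minimize $f$ on $W$, with value $f^*$. Define

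$$J_k=J(\pi_{x_k},x_k),\qquad G_k=I+J_k^\top J_k/(\sigma\tau).$$

By (10), $I\preceq G_k\preceq\kappa I$.

**Lemma 4.** *Consider a probe at $y$ during stage $k$.*

*(a) If it returns a point $x$, then for all $w\in X$,*

$$\langle\nabla f(x)+\sigma(x-y),w-x\rangle\ge-\eta\|w-x\|. \tag{14}$$

*If the probe is interior, this holds for all $w\in W$.*

*(b) If it returns a witness $(\varphi,t)$ and $\|y-x_k\|\le2\rho$, then*

$$t\,\|\varphi\|_{G_k}^2/\|\varphi\|_{B_k}^2-\log(1+t)\le-1/6.$$

*Proof.* The number $k-1$ has at most $\ell-1$ nonzero binary digits. So $\pi^y$ is obtained from $\hat\pi_0$ by at most $\ell$ moves of accuracy $\xi/\ell$. Hence $\pi^y=\pi[u_y/\tau+\Xi']$ with $\|\Xi'-\Xi\|_\infty\le\xi$. Let $\pi'_x$ and $f'$ be defined by (6) with $\Xi'$. By (5),

$$\|\nabla f'-\nabla f\|\le\eta/2,\qquad \big\|h^i-(x^i-y)-\nabla f'(x^i)/\sigma\big\|\le\delta_0. \tag{15}$$

(a) Put $\varrho_i=\|v^i-L^{-1}P^{-1}d^i\|_P^2$. Projection onto $X$ in the $P$-norm is nonexpansive, so $\|v^{i+1}\|_P^2\le\varrho_i$. Since no witness was returned,

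$$\varrho_i\le\|v^i\|_P^2-\frac2L(S^i-8\delta_0^2)+\frac{S^i}L\le(1-L^{-2})\|v^i\|_P^2+\frac{16\delta_0^2}L.$$

As $\|v^0\|_P^2\le\kappa\rho^2$, the choice of $n_0$ gives $\varrho_{n_0}\le17L\delta_0^2$.

For $i=n_0$, optimality of $x=x^{i+1}$ says that $\langle h^i+LPv^i,w-x\rangle\ge0$ on $X$. Moreover,

$$\|h^{i+1}-h^i-LPv^i\|\le L\sqrt{\kappa\varrho_i}\le(L^2\sqrt\kappa-1)\delta_0.$$

Together with (15) and $\sigma L^2\sqrt\kappa\delta_0=\eta/2$, this proves (14). Both sides of (14) are positively homogeneous in $w-x$, so it extends to $W$ when $\|x-y\|<\rho$.

(b) Drop the index of the last iteration, and let $x(b)$, $b\in[0,1]$, parametrize its step $v$. Write $J_b'=J(\pi'_{x(b)},x(b))$ and

$$\bar G=I+\frac1{\sigma\tau}\int_0^1J_b'^\top J_b'\,db.$$

Partition the segment, and change the two arguments of $\nabla f'(x)=-\nabla_wF(\pi'_x,x)$ alternately. Changes in the second argument contribute at most $C\|v\|$ in norm. As the mesh tends to zero, changes in the first contribute $\tau^{-1}\int_0^1J_b'^\top J_b'v\,db$, by (4). Using (15), $\sigma\ge4C$ and $\bar G\succeq I$, we obtain

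$$\|d-\bar Gv\|\le\tfrac14\|v\|_{\bar G}+2\delta_0.$$

It follows that $S\ge\frac12\|v\|_{\bar G}^2+4\delta_0^2$. Hence

$$\|v\|_{\bar G}^2\le2S,\qquad \|d\|_{\bar G^{-1}}^2\le\big(\tfrac54\|v\|_{\bar G}+2\delta_0\big)^2\le7S.$$

Every $x\in X$ is within $3\rho$ of $x_k$. By (5), $\|\log\pi'_x-\log\pi_{x_k}\|_\infty\le2H(3C\rho/\tau+\xi)\le1/(4m)$. Lemma 1(b), applied in both directions, and (9) give $G_k/12\preceq\bar G\preceq12G_k$. Therefore $\|v\|_{G_k}^2\le24S$ and $\|d\|_{G_k^{-1}}^2\le84S$.

Clipping ensures $P\preceq B_k+I$ and $P^{-1}\preceq B_k^{-1}+I/\kappa$. There are two cases.

- If $\|v\|_P^2>256S$, then $\|v\|_{B_k}^2>232S\ge2\|v\|_{G_k}^2$. The expression in (b) is at most $\frac12-\log2<-\frac16$.
- If $\|d\|_{P^{-1}}^2>256S$, then $\|d\|_{B_k^{-1}}^2>172S\ge2\|d\|_{G_k^{-1}}^2$. For $\varphi=B_k^{-1}d$,
$$\|\varphi\|_{B_k}^2=\langle\varphi,d\rangle\le\|\varphi\|_{G_k}\|d\|_{G_k^{-1}}\le\|\varphi\|_{G_k}\|\varphi\|_{B_k}/\sqrt2.$$
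The expression in (b) is then at most $-1+\log2<-\frac16$. □

**Lemma 5.** *Suppose $f(x_0)-f^*\le\Delta$. Put $\Sigma_k=\sum_{j\ge1}\omega_jD_f(x_{k-j},x_k)$. Then all $x_k,z_k$ lie within $\sqrt{6\Delta/\mu}$ of $x^*$, and*

$$\sum_{k=1}^N\Big(\tfrac12\Sigma_k+\tfrac\sigma4\|x_k-y_k\|^2+\beta_k\big(f(\bar x_k)-f^*\big)\Big)\le3\ell\Delta. \tag{16}$$

*Proof.* Write $f_k=f(x_k)$, $e=y_k-x_k$, and $\mathcal E_k=f_k-f^*+\frac\mu2\|z_k-x^*\|^2$. Strong convexity gives $\mathcal E_0\le2\Delta$.

Let $w=(1-\beta_k)\bar x_k+\beta_kx^*$, so that $w-x_k=\beta_k(x^*-\bar z_k)+e$. Inequality (14) holds for $(x_k,y_k,w)$. This is clear if the accepted probe was interior. Otherwise $\beta_k=0$ and $w=y_k\in X$. Then either Lemma 4(a) applies, or $x_k=w$ and (14) is trivial.

By the definition of $D_f$ and (14),

$$(1-\beta_k)\bar f_k+\beta_kf^*\ge f_k+(1-\beta_k)\Sigma_k+\sigma\beta_k\langle e,x^*-\bar z_k\rangle+\sigma\|e\|^2-\eta\|w-x_k\|.$$

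Since projection is nonexpansive and $\beta_k^2\sigma\le\mu$,

$$\tfrac\mu2\|z_k-x^*\|^2\le\tfrac\mu2\|\bar z_k-x^*\|^2+\sigma\beta_k\langle e,x^*-\bar z_k\rangle+\tfrac\sigma2\|e\|^2.$$

Combine these using Jensen's inequality and $\eta\|e\|\le\frac\sigma4\|e\|^2+\eta^2/\sigma$. If $\Theta_k\ge0$ denotes the $k$th summand in (16), the result is

$$\mathcal E_k+\Theta_k\le\bar{\mathcal E}_k+\eta\beta\|\bar z_k-x^*\|+\eta^2/\sigma.$$

If all earlier potentials are at most $3\Delta$, the last two terms total at most $\frac{\sqrt6\Delta}{4N}+\frac{\Delta}{16N^2}\le\frac\Delta N$. Induction gives $\mathcal E_k\le2\Delta+k\Delta/N\le3\Delta$, which proves the distance bounds.

In $\sum_k\bar{\mathcal E}_k$, the coefficient of $\mathcal E_0$ is $\sum_{k\le N}1/k\le\ell$, and every other coefficient is at most one. Hence $\sum_k\Theta_k\le2\ell\Delta+\Delta$. □

**Lemma 6.** *If $f(x_0)-f^*\le\Delta$, at least $N/2$ stages are full. The point produced in Step 3 has $f$-gap at most $\Delta/8$.*

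*Proof.* Every stage that is not full has a decisive probe. That probe returns either a point at distance $\rho$ from its center or a witness. We bound each type of stage by $N/4$.

*Boundary points.* We claim that $\|x_k-y_k\|\ge\rho/2$. This is immediate in Step 2(b).

For Step 2(c), let $\mathrm{prox}(y)$ minimize $f+\frac\sigma2\|\cdot-y\|^2$ on $W$. This map is nonexpansive. If (14) holds with $w=\mathrm{prox}(y)$, strong monotonicity gives $\|x-\mathrm{prox}(y)\|\le\eta/\sigma\le\rho/8$. Suppose $\|x_k-y_k\|<\rho/2$, and put $y_+=y(b_+)$. Then

$$\|\mathrm{prox}(y_+)-y_+\|\le\|\mathrm{prox}(y_k)-y_k\|+2\|y_+-y_k\|<7\rho/8.$$

So $\mathrm{prox}(y_+)$ is a valid test point in (14) for the decisive probe. That probe's output is then at distance less than $\rho$ from $y_+$, a contradiction.

By (16) and (9), there are at most $48\ell\Delta/(\sigma\rho^2)\le N/4$ such stages.

*Witnesses.* Apply Lemma 2 to $Z_k=J_k/\sqrt{\sigma\tau}$ with the Frobenius norm. Lemma 1(a), (7), (10) and (16) give

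$$\sum_{\mathcal I}\|Y_{\mathcal I}\|_F^2\le\frac{\Gamma}{\sigma\tau}\Big(3+12\ell\Delta\max\Big\{\frac m\tau,\frac2\mu\Big\}\Big)=O\Big(\frac{\Gamma R^2\ell m}{\sigma\epsilon}\Big).$$

The last step uses $\Delta,\epsilon\le32R\tau$ and $\epsilon\le\mu$.

Let $\mathbf Y$ be the block row matrix with blocks $\sqrt\ell\,Y_{\mathcal I}$, and let $\mathbf G=I+\mathbf Y^\top\mathbf Y$. Then $\mathbf YU_k=Z_k$, so $U_k^\top\mathbf GU_k=G_k$ for every $k$. The matrix $\mathbf G$ is defined from the completed epoch and is used only in the analysis. Consider

$$\Phi(\mathbf B)=\operatorname{tr}(\mathbf B^{-1}\mathbf G-I)-\log\det(\mathbf B^{-1}\mathbf G)\ge0.$$

Initially $\Phi(I)\le\ell\sum_{\mathcal I}\|Y_{\mathcal I}\|_F^2$. Step 2(e) preserves positive definiteness because $t>-1$. By the matrix determinant lemma, it changes $\Phi$ by exactly the expression in Lemma 4(b). The center of a decisive probe is within $9\rho/8$ of $x_k$, so that lemma applies. The number of witness stages is therefore at most $6\Phi(I)=O(\Gamma R^2m^3/(\sigma\epsilon))$. By (8), this is at most $N/4$ for large $c_0$.

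Finally, $\sum_k\beta_k\ge\beta N/2=24\ell$. Convexity and (16) give the gap $\Delta/8$. □

### A.5 Proof of Theorem 1

**The epochs are correctly initialized.** The uniform policy is $\pi[\theta]$ for some $\|\theta\|_\infty\le\log|\mathcal A|$. The initial shift adds an error of at most 1. The $\ell-1$ epochs with $\Delta<\epsilon$ and the final move each add at most $1/(16\ell)$. So every initial policy, and the output, has $\|\Xi\|_\infty\le\log|\mathcal A|+2$. For these tables,

$$|\tau\mathcal H(\pi)+\tau\langle\nu_\pi,\Xi\rangle|\le\tau R\quad\text{for all }\pi. \tag{17}$$

We show by induction that $f(x_0)-f^*\le\Delta$ in every epoch. In the first epoch, the gap is at most $2C+2\tau R\le\Delta_0$. In a later epoch, let $f_-$ be the previous dual function, with minimizer $x_-^*$. Lemma 6 gives $f_-(x_0)-f_-^*\le\Delta/4$.

If $\Delta\ge\epsilon$, then (17) gives $|f-f_-|\le3\Delta/32$. The new gap is at most $\Delta/4+3\Delta/16$.

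If $\Delta<\epsilon$, then $\tau$ is unchanged and (5) gives $\|\nabla f-\nabla f_-\|\le\eta/2$. Strong convexity gives, for every $x\in W$,

$$\tfrac\eta2\|x-x_-^*\|\le f_-(x)-f_-^*+\eta^2/(8\mu).$$

Using this at $x_0$ and at $x^*$,

$$f(x_0)-f^*\le f_-(x_0)-f_-(x^*)+\tfrac\eta2\|x_0-x^*\|\le2\big(f_-(x_0)-f_-^*\big)+\frac{\eta^2}{4\mu}\le\Delta.$$

**The output is $\epsilon$-optimal.** In the last epoch $\Delta=\epsilon/N$. By Lemma 6 and (16), the selected stage satisfies $\sigma\|x_k-y_k\|^2\le24\ell\Delta/N$. By (14) and (5), for every $w\in W$,

$$\langle\nabla_wF(\hat\pi,x_k),w-x_k\rangle\le(\sigma\|x_k-y_k\|+2\eta)\|w-x_k\|.$$

Strong concavity now gives

$$g(\hat\pi)-F(\hat\pi,x_k)\le\frac{(\sigma\|x_k-y_k\|+2\eta)^2}{2\mu}\le\frac{24\ell\Delta}{N\beta^2}+\frac{4\eta^2}\mu\le\frac\epsilon2.$$

The policy $\hat\pi$ attains the maximum in (6) at $x_k$ for its own table $\Xi$. By (17), $F(\hat\pi,x_k)\le\min_\pi F(\pi,x_k)+2\tau R\le g^*+\epsilon/16$. Hence $g(\hat\pi)-g^*\le\epsilon$.

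**Queries.** There are $O(\log(CN/\epsilon))$ epochs of $N$ stages. By the distance bound in Lemma 5, each stage makes $\widetilde O(1)$ probes. Each probe and each shift makes $\widetilde O(1)$ queries. The total is $\widetilde O(N)=\widetilde O((\mu\epsilon)^{-1/3})$.

**Cost.** Each epoch has three kinds of cost.

*(i) Evaluations inside probes.* There are $\widetilde O(N)$ of these. Each moves a distance at most $\rho\le\tau$. By (13), the move and the gradient query together cost $\widetilde O(\kappa/\eta^2)$. Since $\kappa\le N+1$ and $\Delta\ge\epsilon/N$, the total is $\widetilde O(N^3/(\mu\epsilon))=\widetilde O((\mu\epsilon)^{-2})$.

*(ii) The shift from the uniform policy.* By Lemma 3 it costs $\widetilde O(1+\tau^{-2})=\widetilde O(\epsilon^{-2})$.

*(iii) All other moves.* There are $\widetilde O(N)$ of these, each with accuracy parameter $\xi$ or $\xi/\ell$. We claim that their squared distances sum to $\widetilde O(\Delta/\mu)$.

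The move in Step 1 and the final move each have squared distance $O(\Delta/\mu)$, by Lemma 5.

For a probe center $y$ at stage $k$, we have $\|y-x_{k-1}\|\le\|\bar x_k-x_{k-1}\|+2\beta\sqrt{6\Delta/\mu}$. Jensen's inequality, $\omega_{j+1}\le\omega_j$ and (7) give $\|\bar x_k-x_{k-1}\|^2\le2\Sigma_{k-1}/\mu$, where $\Sigma_0=0$. The claim for these moves follows from (16) and $N\beta^2=\widetilde O(1)$.

For Step 2(f), apply Lemma 2 to $x_0,\dots,x_{N-1}$. The difference $x_k-x_{k^-}$ is a signed sum of at most $2\ell$ non-root vectors $Y_{\mathcal I}$. Each interval involved has left endpoint $k$ or $k^-$, so a given interval is involved for at most $\ell$ values of $k$. By (7) and (16),

$$\sum_{k=1}^{N-1}\|x_k-x_{k^-}\|^2\le4\ell^2\sum_{j<k}\omega_{k-j}\|x_k-x_j\|^2\le48\ell^3\Delta/\mu.$$

This proves the claim. Since $\mu\Delta\le8C$, we have $\xi^{-2}=\widetilde O(1/(\mu\Delta))$. By (13), these moves cost

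$$\widetilde O\Big(N+\frac\Delta\mu\cdot\frac1{\tau^2\mu\Delta}\Big)=\widetilde O((\mu\epsilon)^{-2}).$$

**Probability and rounds.** Let $n_q$ be the query bound above, and run each query with failure probability $p/n_q$. With probability at least $1-p$, the first $n_q$ queries all have their requested precision. On that event the run ends within those queries and all the preceding bounds hold. Converting cost to samples gives the stated sample count.

A query with $n_i$ samples takes $\lceil n_i/K\rceil$ rounds, so $n_q+\sum_in_i/K$ rounds suffice. Choosing $\epsilon$ so that each term is at most $T/2$ gives the rate in $T$ and $K$. □

## B Proof of Theorem 2

**The instances.** Let $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ have entries bounded in absolute value by $n^{-1/2}$. There is an initial state $s_0$, and an absorbing state with a single action for each $x\in\{\pm1\}^n$.

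At $s_0$ the actions are $(\pm,i)$ for $i\le n$, and the expert's action $E$. The next state has independent coordinates. The mean of $x/\sqrt n$ is $\pm M_{\cdot i}$ under $(\pm,i)$ and $b$ under $E$. Action $E$ has cost 1, all other costs are zero, and $d_0=0$. Set

$$\gamma=\tfrac12,\quad r_\alpha(s_0,\cdot)=0,\quad r_\alpha(x)=\frac{\langle\alpha,x\rangle}{\sqrt n},\quad W=\{\|\alpha\|\le2\}\times[0,1],\quad \psi(w)=\tfrac12\|w\|^2.$$

Assumption 1 holds with $\mu=1$ and an absolute constant $C$. The learner may know everything except $M$.

For a policy, let $t=\pi(E|s_0)$ and $z_i=\pi((+,i)|s_0)-\pi((-,i)|s_0)$. Every pair with $t\in[0,1]$ and $\|z\|_1\le1-t$ is attainable. Maximizing over $w$ and using $\|b\|\le1$ gives

$$g(\pi)=\tfrac12\|(1-t)b-Mz\|^2+\tfrac12t^2\ge\tfrac14\|b-Mz\|^2. \tag{18}$$

An exact gradient answer depends on $M$ only through $Mz$. An exact critic answer depends on $M$ only through $M^\top\alpha$, where $r_\alpha$ is the discriminator part of the queried reward.

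**Part 1.** We use a resisting oracle, following Nemirovski (1992) and Kornowski & Shamir (2024). Put $k=T+1$, $n=4k$ and $L_0=4\log(4n^2)$. We build orthonormal families $p_1,\dots,p_k$ and $v_1,\dots,v_k$. With $p_{k+1}=0$, set

$$M=L_0^{-1/2}\sum_{j=1}^k(p_j-p_{j+1})v_j^\top,\qquad b=\frac{p_1}{\sqrt{knL_0}}.$$

Choose $p_1$ first. We may let query $j$ ask for both $Mz_j$ and $M^\top\alpha_j$. After receiving it, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1},z_1,\dots,z_j$. Then choose $p_{j+1}$ orthogonal to $p_1,\dots,p_j,\alpha_1,\dots,\alpha_j$. Both answers depend only on vectors already chosen. Finally, treat the output $\hat z$ as $z_k$ and choose $v_k$ by the same rule.

We must also keep the entries of $M$ small. Each vector is chosen from a subspace of dimension at least $n/2$. A vertex of the intersection of that subspace with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. Normalize such a vertex and multiply it by an independent fair sign. The resulting unit vector has entries at most $\sqrt{2/n}$ in absolute value. (If the learner is undefined on some sequence of answers, extend it arbitrarily.)

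In the order $p_1,v_1,p_2,\dots,v_k$, each entry of $\sqrt{L_0}M$ is a martingale sum of at most $n/2$ terms bounded by $2/n$. Azuma's inequality gives

$$\Pr(|M_{il}|>n^{-1/2})\le2e^{-L_0/4}=1/(2n^2).$$

So some choice of signs makes every entry of $M$ admissible. The entries of $b$ are admissible as well.

The vector $z^*=\sum_jv_j/\sqrt{kn}$ has $\|z^*\|_1\le1$ and $Mz^*=b$, so $g^*=0$. On the other hand, $\hat z\perp v_k$, so $M\hat z$ is orthogonal to the unit vector $\sum_jp_j/\sqrt k$. Hence $\|b-M\hat z\|^2\ge1/(k^2nL_0)$. By (18), $g(\hat\pi)\ge1/(128k^3\log(8k))$.

**Part 2.** Take $n=1$, $b=1$ and $M=\pm\vartheta$, where $\vartheta=9\epsilon$. If $Mz\le0$, the equality in (18) gives $g\ge1/4$. The choice $t=1/2$, $Mz=\vartheta/2$ gives $g\le1/4-\vartheta/8$. So an $\epsilon$-optimal policy identifies the sign of $M$.

Add independent Gaussian noise of variance 1 to each gradient coordinate, and of variance $\|r\|_\infty^2$ to each critic entry. This satisfies Assumption 2. Between the two instances, one gradient coordinate differs in mean by at most $2\vartheta$. Two critic entries differ in mean by at most $2\vartheta|\alpha|\le2\vartheta\|r\|_\infty$. Each sample therefore contributes at most $4\vartheta^2$ to the KL divergence between the transcripts.

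Success with probability $2/3$ on both instances requires total variation at least $1/3$. By the chain rule and Pinsker's inequality, this takes at least $1/(18\vartheta^2)=\Omega(\epsilon^{-2})$ samples. □

## C Proof of Corollary 1

Put $\bar\lambda=(4C+2)/\chi$, $\epsilon'=\epsilon/(2+2\bar\lambda)$ and $d=d_0-\epsilon'$. For each fixed $\lambda\in[0,\bar\lambda]$, the assumptions hold on $\Lambda\times\{\lambda\}$ with $C$ replaced by $C+\bar\lambda H$. Theorem 1 thus gives an $\epsilon'$-minimizer $\pi_\lambda$ of $g_0+\lambda J_C$.

The last coordinate of $\nabla_wF$ is $J_C-d_0$. One more gradient query therefore gives an estimate $\hat J_\lambda$ of $J_C(\pi_\lambda)$ within $\epsilon'$. We use $O(\log(\bar\lambda H/\epsilon'))$ values of $\lambda$ and divide the failure probability among them.

If $\hat J_0\le d$, then $\pi_0$ is feasible and $\epsilon'$-optimal, and we return it.

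Otherwise, compare $\pi_{\bar\lambda}$ with the Slater policy. This gives

$$J_C(\pi_{\bar\lambda})\le d_0-\chi+(2C+1)/\bar\lambda=d_0-\chi/2.$$

Since $\epsilon'\le\chi/12$, we have $\hat J_{\bar\lambda}\le d$. Bisection, which needs no monotonicity here, finds $\lambda_-<\lambda_+$ with $\lambda_+-\lambda_-\le\epsilon'/H$ and $\hat J_{\lambda_-}>d\ge\hat J_{\lambda_+}$. Mix the two policies so that the mixed estimate equals $d$. The mixture $\hat\pi$ then satisfies

$$d_0-2\epsilon'\le J_C(\hat\pi)\le d_0.$$

Because $0\le J_C\le H$, both policies are $2\epsilon'$-minimizers of $g_0+\lambda_+J_C$. This function is convex in the occupancy measure, so $\hat\pi$ is one too. For a solution $\pi^*$ of (2),

$$g_0(\hat\pi)\le g_0(\pi^*)+\lambda_+\big(d_0-J_C(\hat\pi)\big)+2\epsilon'\le g_0(\pi^*)+\epsilon.\qquad\square$$
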